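# The operator norm of an arbitrary empirical kernel matrix, up to a universal constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the mean square operator norm of the off-diagonal part of an empirical kernel matrix. The result holds for every square-integrable symmetric kernel, every data distribution and every sample size $n$. The answer involves only the integral operator and the principal submatrices of size about $\log n$ of the kernel matrix and its correlation matrix, and this size is optimal. This closes the gap between the bounds of Kaushik, Romberg and Muthukumar. A second form of the upper bound has asymptotically optimal constants. More generally, we obtain a two-sided estimate for any random matrix in which each row and each column is attached to a bounded number of independent variables, and each entry is an arbitrary function of the variables of its row and column. Applications include Hermite kernel matrices with arbitrary covariance and positive matrix-valued U-statistics of every order.

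## 1 Introduction

Many analyses of kernel methods in high dimension begin by replacing the kernel matrix $K$ with a simpler matrix $\bar K$ that is close to it in operator norm [5, 7]. The diagonal of $K-\bar K$ is easy to control. The remainder has the form
$$\Delta_{ij}=k(x_i,x_j)\mathbf 1\{i\ne j\},$$
where $k$ is a difference of two kernels and is usually indefinite. Deciding whether an approximation is valid therefore amounts to finding the size of $\|\Delta\|$ for a general $k$.

Kaushik, Romberg and Muthukumar [9] sought a sharp method for this problem that would apply to any kernel and any distribution. They combined decoupling with the noncommutative Khintchine inequality, and identified the *correlation matrix* $G_{ij}=\mathbb E_z[k(x_i,z)k(z,x_j)]$ as the central object. Their upper and lower bounds differ by logarithms, and the lower bound requires a conditionally centered kernel. Both bounds also involve $\|G\|$, which is again the norm of an $n\times n$ kernel matrix.

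We give an estimate with none of these restrictions. Let $T$ be the integral operator of $k$, and let $\|A\|_{(r)}$ be the largest norm of a principal submatrix of $A$ of size at most $r$. Then, with universal constants,
$$\mathbb E\|\Delta\|^2\asymp n^2\|T\|^2+n\,\mathbb E\|G\|_{(r)}+\mathbb E\|\Delta\|_{(r)}^2,\qquad r=2+\lceil\log n\rceil. \tag{1}$$
Thus a large norm is always explained by the population operator or by about $\log n$ of the sample points.

**Contributions:**

**(1)** Theorem 1 is a two-sided estimate for all matrices whose entries depend on boundedly many row variables and column variables. The variables need not be identically distributed, and rows and columns may share them in any pattern. This covers multi-output kernels and kernels evaluated on pairs, tuples or overlapping windows of the data.

**(2)** Theorem 2 gives (1), together with an upper bound whose leading constants are optimal. Applied to $K-\bar K$, it gives a necessary and sufficient condition for a kernel approximation to hold in mean square.

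**(3)** Under a moment condition of order $p>4$, the submatrices can be replaced by the diagonal of $G$. We use this to find the exact order of the Gegenbauer and Hermite matrices studied in [9].

**(4)** We obtain a two-sided estimate for U-statistics of any order with positive semidefinite matrix values.

**Scope:** The last two terms of (1) are expectations of maxima, which must still be evaluated in a given model. Section 3 does this for polynomial kernels. The constants in Theorem 1 depend on the number of variables per row and column. We do not address the separate question in [9] about the optimal degree of a polynomial approximation.

### 1.1 Related work

**Bounds with logarithmic losses.** General inequalities are known for sums of rank-one matrices [20], matrix U-statistics of order two [14], matrix chaos [3] and kernel matrices [9]. In general they determine the norm only up to logarithms.

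**Bounds without logarithmic losses.** For independent entries, two-sided estimates go back to Seginer [21] and Latała, van Handel and Youssef [11]; see [23] for recent progress. Intrinsic freeness [1] removes the logarithm when a noncommutativity parameter is small. Tikhomirov [22] removes it for sample covariance matrices under moment assumptions, using sparse vectors and a coloring of the sample. We know of no earlier two-sided estimate for arbitrary kernels.

**Sources of the method.** Proposition 1 uses the entropy argument behind Nayak's bound for quantum random access codes [15]. Quantum communication was applied to operator norms in [8]. Our expansion of the bilinear form is a product-space version of the decomposition into creation and annihilation operators; see [2] for Fock spaces in matrix concentration.

Spread measures are a central tool in the theory of thresholds [6]. Proposition 2 is a fractional, product-space counterpart of the selector theorem of Park and Pham [17] in Pham's sharp form [18]. Our proof of it is an $s$-fold variant of the idea in Li's solution of Talagrand's fractional discrete convexity problem [12]. Lemma 3 is a form of decoupling [4].

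### 1.2 Notation

Throughout, $x=(x_1,\dots,x_n)$ has independent coordinates with laws $\mu_i$. For $A\subset[n]$ we write $x_A=(x_i)_{i\in A}$ and $\mu_A=\bigotimes_{i\in A}\mu_i$, with $L^2(\mu_\emptyset)=\mathbb R$.

The operator $E_i$ integrates out $x_i$, and $D_i=\mathrm{Id}-E_i$. Their products over $i\in A$ are $E_A$ and $D_A$. The functions $D_AE_{A^c}f$ are the Hoeffding components of $f$; they are orthogonal and sum to $f$. The noise operators are
$$P_\tau^A=\prod_{i\in A}(E_i+e^{-\tau}D_i),\qquad P_\tau=P_\tau^{[n]}.$$
Thus $P^A_\tau$ resamples each coordinate in $A$ with probability $1-e^{-\tau}$.

We write $\|\cdot\|$ for operator norms and $|\cdot|$ for Hilbert space norms, including the Frobenius norm. Subscripts on $\lesssim$ and $\asymp$ list the parameters on which constants may depend.

## 2 Main result

Let $M=(M_{\alpha\beta})$ be a random block operator between finite direct sums of separable Hilbert spaces, with Hilbert–Schmidt blocks. For $m\ge1$, we call $M$ **$m$-local** if each row $\alpha$ and each column $\beta$ is assigned a set $I_\alpha\subset[n]$ or $J_\beta\subset[n]$ of size at most $m$, and $M_{\alpha\beta}$ is a measurable function of $x_{I_\alpha\cup J_\beta}$.

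For $W\subset[n]$, let $M_W$ be the compression of $M$ to the rows with $I_\alpha\subset W$ and the columns with $J_\beta\subset W$. It depends only on $x_W$. Put
$$\|M\|_{(r)}=\max_{|W|\le r}\|M_W\|,$$
where an empty operator has norm zero. A kernel matrix is 1-local with $I_i=J_i=\{i\}$, and the $M_W$ are then its principal submatrices.

Now let $F$ be an $m$-local matrix with square-integrable real entries. Its **extension** $\widehat F$ allows each variable to be either observed or integrated:

- The rows are pairs $(\alpha,A)$ with $A\subset I_\alpha$, and carry the space $L^2(\mu_{I_\alpha\setminus A})$.
- The columns are pairs $(\beta,B)$ with $B\subset J_\beta$, and carry the space $L^2(\mu_{J_\beta\setminus B})$.
- If $I_\alpha\cap J_\beta\subset A\cap B$, the corresponding block is the integral operator with kernel
$$(y,z)\mapsto F_{\alpha\beta}(x_{A\cup B},\,y_{I_\alpha\setminus A},\,z_{J_\beta\setminus B}).$$
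All other blocks are zero.

We also set a block to zero on the null set where its kernel is not square integrable. Then $\widehat F$ is $m$-local, with assigned sets $A$ and $B$.

**Theorem 1 (Two-sided bound for local matrices).** *Let $F$ be an $m$-local $N_1\times N_2$ matrix with square-integrable entries, and let $N=\min(N_1,N_2)$. For every integer $r\ge 2m+\log N$,*
$$\mathbb E\|F\|^2\asymp_m\mathbb E\|\widehat F\|_{(r)}^2 .$$

The theorem also controls tails. Applied to the direct sum of $K$ independent copies of $F$, it determines $\mathbb E\max_{j\le K}\|F^{(j)}\|^2$ with $r\ge2m+\log(NK)$. The probability that $\|F\|^2$ exceeds twice this quantity is at most $1/K$.

The proof rests on two propositions, proved in Appendices B and C. The first says that the norm is nearly attained by a bounded test function that has been smoothed at rate $1/\log N$.

**Proposition 1 (Smooth test function).** *Let $F$ be as in Theorem 1, with $N$ columns. Let $0<\varepsilon<1$ and $\tau=\varepsilon^3/(288m^2\log(eN))$. There is a function $\chi$ with values in $\mathbb R^{N\times N}$ such that $|\chi(x)|=1$ for every $x$ and*
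$$(\mathbb E|F\,P_\tau\chi|^2)^{1/2}\ge(1-\varepsilon)(\mathbb E\|F\|^2)^{1/2}.$$

Call a family of nonnegative functions $w_W(x_W)$, $W\subset[n]$, **spread** if
$$\sum_{W\supset A}\mathbb E[w_W\mid x_A]\le4^{|A|}\quad\text{a.s., for every }A\subset[n].$$
Taking $A=\emptyset$ shows that such a family is a sub-probability density on configurations $(W,x_W)$. The second proposition compares these configurations with those that occur in a larger sample. Let $x^1,\dots,x^L$ be independent copies of $x$, and write $x^\sigma=(x_i^{\sigma_i})_{i\le n}$ for $\sigma\in[L]^n$.

**Proposition 2 (Transfer to the sample).** *For $0<\varepsilon<1$ there is an integer $L=L(m,\varepsilon)\lesssim m^3\varepsilon^{-4}$ such that, for every $m$-local $M$, every spread family and every $r$,*
$$\sum_W\mathbb E\big[w_W\|M_W\|_{(r)}^2\big]\le(1+\varepsilon)\,\mathbb E\max_{\sigma\in[L]^n}\|M(x^\sigma)\|_{(r)}^2 .$$

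*Proof of the upper bound in Theorem 1.* After transposing, we may assume that $F$ has $N$ columns. Take $\chi$ and $\tau$ from Proposition 1. Choose a random matrix $\psi$ with $\mathbb E|\psi|^2\le1$ such that
$$(1-\varepsilon)(\mathbb E\|F\|^2)^{1/2}\le\mathbb E\langle\psi,FP_\tau\chi\rangle=\sum_{\alpha,\beta}\mathbb E\big[F_{\alpha\beta}\langle\psi_\alpha,P_\tau\chi_\beta\rangle\big]. \tag{2}$$
Here $\psi_\alpha,\chi_\beta\in\mathbb R^N$ denote rows.

**Expanding the bilinear form.** Put $\Pi_{I,W}=D_{W\setminus I}E_{(W\cup I)^c}$. This is a Hoeffding projection in the variables outside $I$, and $\Pi_{I,W}f$ depends only on $x_{W\cup I}$. Fix $\alpha,\beta$ and write $I=I_\alpha$, $J=J_\beta$. For square-integrable $f$ and bounded $f'$,
$$\mathbb E[F_{\alpha\beta}\langle f,f'\rangle]=\sum_{W\supset I\cap J}\mathbb E\big[F_{\alpha\beta}\langle\Pi_{I,W}f,\Pi_{J,W}f'\rangle\big]. \tag{3}$$
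Indeed, $W$ is specified by three free choices: $U=W\setminus(I\cup J)$, $W\cap(J\setminus I)$ and $W\cap(I\setminus J)$. The second choice affects only $\Pi_{I,W}$, and the third only $\Pi_{J,W}$. Summing over these two replaces both projections by $D_UE_{(U\cup I\cup J)^c}$. The remaining sum over $U$ is Parseval's identity conditionally on $x_{I\cup J}$.

Given $x_W$, let $u_W$ have the component $\Pi_{I_\alpha,W}\psi_\alpha$ in row $(\alpha,I_\alpha\cap W)$ of $\widehat F$, for each $\alpha$, and zero in all other rows. Define $v_W$ in the same way from $\Pi_{J_\beta,W}P_\tau\chi_\beta$. When $I\cap J\subset W$, the sets $I\setminus W$ and $J\setminus W$ are disjoint. Hence (3) and the definition of $\widehat F$ give
$$\mathbb E\langle\psi,FP_\tau\chi\rangle=\sum_W\mathbb E\langle u_W,\widehat F_Wv_W\rangle, \tag{4}$$
where $\widehat F_W$ acts on each of the $N$ coordinates separately. Each set $W\setminus I_\alpha$ arises from at most $2^m$ sets $W$, so
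$$\sum_W\mathbb E|u_W|^2\le2^m. \tag{5}$$

**The column weights are spread.** Let $f_\beta=P_\tau^{J_\beta}\chi_\beta$ and
$$w_W=2^{-m}\sum_\beta\mathbb E\big[|\Pi_{J_\beta,W}f_\beta|^2\mid x_W\big].$$
Since $\Pi_{J_\beta,W}P_\tau\chi_\beta=e^{-\tau|W\setminus J_\beta|}\Pi_{J_\beta,W}f_\beta$, we have
$$|v_W|^2\le2^me^{-2\tau(|W|-m)_+}w_W. \tag{6}$$

Fix $A$ and $\beta$, and write $J=J_\beta$. Two distinct sets $U$ with $A\setminus J\subset U\subset J^c$ differ outside $A\cup J$. The corresponding components are therefore orthogonal given $x_A$, and
$$\sum_{A\setminus J\subset U\subset J^c}\mathbb E\big[|\Pi_{J,U}f_\beta|^2\mid x_A\big]=\mathbb E\big[|D_{A\setminus J}f_\beta|^2\mid x_A\big]\le2^{|A|}\sum_{B\subset A}\mathbb E\big[|\chi_\beta|^2\mid x_B\big]. \tag{7}$$
For the inequality, expand $D_{A\setminus J}=\sum_{B\subset A\setminus J}(-1)^{|B|}E_B$. Cauchy–Schwarz and Jensen give
$$|D_{A\setminus J}f_\beta|^2\le2^{|A|}\sum_{B\subset A\setminus J}E_BP_\tau^J|\chi_\beta|^2.$$
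After applying $E_{A^c}$, the operator $P_\tau^J$ becomes a convex combination of the $E_{B'}$ with $B'\subset A\cap J$, and (7) follows.

Because $\sum_\beta|\chi_\beta|^2=1$ everywhere, the right side of (7) sums over $\beta$ to $4^{|A|}$. Each $U=W\setminus J_\beta$ arises from at most $2^m$ sets $W$. Hence $(w_W)$ is spread.

**Removing large sets.** Combine Lemma 2 with $\tau\le1$ and $\sup_{t>0}t^me^{-\tau t}=(m/e\tau)^m$. For every $m$-local $M$ this gives
$$e^{-\tau(|W|-m)_+}\|M_W\|\le\gamma\|M_W\|_{(r)},\qquad\gamma=\max\Big\{1,\Big(\frac{5m^2}{\tau r}\Big)^m\Big\}. \tag{8}$$

**Conclusion.** Apply Cauchy–Schwarz to (4), and use (2), (5), (6) and (8):
$$(1-\varepsilon)^2\,\mathbb E\|F\|^2\le4^m\gamma^2\sum_W\mathbb E\big[w_W\|\widehat F_W\|_{(r)}^2\big].$$
Take $\varepsilon=1/2$. Since $r\ge\log(eN)$, we have $\gamma\lesssim_m1$. Proposition 2 bounds the sum by $2\,\mathbb E\max_\sigma\|\widehat F(x^\sigma)\|^2_{(r)}$. By Lemma 3, this is at most $2(2L^2)^{2m}\,\mathbb E\|\widehat F\|_{(r)}^2$. ∎

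### 2.1 Lower bound

We prove the stronger inequality $\mathbb E\|\widehat F\|^2\le18^{2m}\,\mathbb E\|F\|^2$.

Let $y,z$ be independent copies of $x$, and form the matrix $F^{[3]}$ of Lemma 3 from $x,y,z$. Consider its submatrix $H(x,y,z)$ whose rows use only the copies $x,y$ and whose columns use only the copies $x,z$. Index the rows by $(\alpha,A)$ and the columns by $(\beta,B)$, where $A$ and $B$ are the coordinates taken from $x$.

A row and a column agree on $I_\alpha\cap J_\beta$ exactly when $I_\alpha\cap J_\beta\subset A\cap B$. The entries of $H$ are therefore the kernels that define $\widehat F$. For fixed $x$ and unit vectors $u,v$,
$$\langle u,\widehat Fv\rangle=\mathbb E_{y,z}\big[u(y)^\top Hv(z)\big]\le\big(\mathbb E_{y,z}\|H\|^2\big)^{1/2},$$
since $\mathbb E|u(y)|^2|v(z)|^2=1$. Thus $\mathbb E\|\widehat F\|^2\le\mathbb E\|F^{[3]}\|^2$, and Lemma 3 completes the proof of Theorem 1. ∎

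## 3 Applications of Theorem 1

### 3.1 General kernel matrices

Let $n\ge2$, let $x_1,\dots,x_n$ be i.i.d. with law $\mu$, and let $k\in L^2(\mu\otimes\mu)$ be symmetric. Define $\Delta$, $T$ and $G$ as in the introduction. Thus $G_{ij}=g(x_i,x_j)$, including on the diagonal, where $g(x,y)=\int k(x,z)k(z,y)\,d\mu(z)$.

**Theorem 2 (Norm of a kernel matrix).**

*(a) The estimate (1) holds with universal constants.*

*(b) For $0<\varepsilon<1$ there are integers $L\lesssim\varepsilon^{-4}$ and $r\lesssim\varepsilon^{-3}\log n$, not depending on $k$ or $\mu$, such that*
$$(\mathbb E\|\Delta\|^2)^{1/2}\le(1+\varepsilon)\Big[n\|T\|+2\big(n\,\mathbb E\|G'\|_{(r)}\big)^{1/2}+\big(\mathbb E\|\Delta'\|^2_{(r)}\big)^{1/2}\Big],$$
*where $G'$ and $\Delta'$ are formed from $Ln$ samples.*

*Proof.* Split $\widehat\Delta$ into four 1-local operators $M^{ab}$. Here $a=1$ if the row variable is observed and $a=0$ if it is integrated, and $b$ plays the same role for columns. Then
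$$M^{11}=\Delta,\qquad M^{00}=(\mathbf 1\mathbf 1^\top-\mathrm{Id})\otimes T,\qquad M^{01}=(M^{10})^*,$$
$$M^{10}_W(M^{10}_W)^*=(n-2)G_W+\operatorname{diag}(G_W).$$
In particular $\|M^{00}\|=(n-1)\|T\|$. Since $0\preceq G_W\preceq n\operatorname{diag}(G_W)$, we also have
$$\tfrac n4\|G_W\|\le\|M_W^{10}\|^2\le n\|G_W\|.$$
The norm of $\widehat\Delta_W$ lies between the maximum and the sum of the norms of its four blocks. So (a) follows from Theorem 1.

For (b), split (4) into the four sums $\sum_W\mathbb E\langle u^a_W,M^{ab}_Wv^b_W\rangle$. Once $a$ is fixed, $W\setminus\{i\}$ determines $W$, so (5) improves to $\sum_W\mathbb E|u_W^a|^2\le1$. For the same reason, (7) shows that each of the two families
$$w^b_W=\sum_{j:\ \mathbf 1\{j\in W\}=b}\mathbb E\big[|\Pi_{\{j\},W}f_j|^2\mid x_W\big]$$
is spread. Moreover $|v_W^b|^2\le e^{-2\tau(|W|-1)_+}w^b_W$.

Take $r=\lceil5/\tau\rceil$, so that $\gamma=1$ in (8). By Cauchy–Schwarz and Proposition 2, the sum indexed by $(a,b)$ is at most
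$$\Big((1+\varepsilon)\,\mathbb E\max_\sigma\|M^{ab}(x^\sigma)\|^2_{(r)}\Big)^{1/2}.$$
Every $x^\sigma$ is a subsample of the same $Ln$ points. Add the four bounds, use (2), and decrease $\varepsilon$ by a constant factor. ∎

**The size $\log n$ is necessary.** Suppose $2\le r=o(\log n)$. Let $\mu$ be uniform on $\lfloor n/r\rfloor$ points and let $k(x,y)=\mathbf 1\{x=y\}$. Each term on the right of (1) is then $O(r^2)$. On the other hand, $\|\Delta\|+1$ is the maximum load of $n$ balls in $\lfloor n/r\rfloor$ bins. Its ratio to $r$ tends to infinity in probability [19].

Under a mild moment assumption the answer becomes explicit.

**Corollary 1.** *Suppose that $\|k\|_{L^p}\le\Lambda\|k\|_{L^2}$ and $\|g\|_{L^p}\le\Lambda\|g\|_{L^2}$ under $\mu\otimes\mu$, for some $p>4$. Then*
$$(\mathbb E\|\Delta\|^2)^{1/2}\asymp_{p,\Lambda}n\|T\|+\Big(n\,\mathbb E\max_iG_{ii}\Big)^{1/2}.$$
*If $g(x,x)$ is constant, then also*
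$$(\mathbb E\|\Delta\|^2)^{1/2}\le(1+o(1))\big(n\|T\|+2\sqrt n\,\|k\|_{L^2}\big),$$
*where the $o(1)$ term depends only on $n,p,\Lambda$ and vanishes as $n\to\infty$.*

*Proof.* Put $s=\|k\|_{L^2}$ and $\theta=\Lambda rn^{2/p-1/2}$. Then $s^2=\mathbb EG_{11}=\operatorname{tr}T^2$, and $\|g\|_{L^2}^2=\operatorname{tr}T^4\le s^2\|T\|^2$.

Bound the off-diagonal part of an $r\times r$ matrix by $r$ times its largest entry in absolute value. Then bound the maximum over $i\ne j$ by the $\ell_p$ norm. This gives
$$\mathbb E\|\Delta\|^2_{(r)}\le\theta^2ns^2,\qquad n\,\mathbb E\|G\|_{(r)}\le n\,\mathbb E\max_iG_{ii}+\theta\,(\sqrt n\,s)(n\|T\|).$$
Since $\theta\lesssim_{p,\Lambda}1$ and $\|G\|_{(r)}\ge\max_iG_{ii}$, Theorem 2(a) gives the first claim.

With $Ln$ samples, $\theta$ is multiplied by $L^{2/p}$, and for fixed $\varepsilon$ it still tends to zero. Theorem 2(b) then gives the second claim. ∎

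### 3.2 Gegenbauer polynomial kernels

Let $\mu$ be uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, $d\ge3$. Let $k(x,y)=Q_\ell^{(d)}(\langle x,y\rangle)$ be the Gegenbauer kernel of degree $\ell\ge1$, normalized by $k(x,x)=1$. Write $B$ for the dimension of the space of spherical harmonics of degree $\ell$.

**Corollary 2.** *For all $n$ and $d$, we have $(\mathbb E\|\Delta\|^2)^{1/2}\asymp_\ell n/B+\sqrt{n/B}$. For fixed $\ell$ and $n\to\infty$, uniformly in $d$,*
$$(\mathbb E\|\Delta\|^2)^{1/2}\le(1+o(1))\big(n/B+2\sqrt{n/B}\big).$$

*Proof.* The operator $BT$ is an orthogonal projection and $g=k/B$. Hypercontractivity on the sphere gives the assumption of Corollary 1, with $p=6$ and $\Lambda=5^{\ell/2}$. ∎

For $\ell=1$ and $n/B\to c$, the Marchenko–Pastur law gives the matching lower bound $c+2\sqrt c$. Letting $c\to\infty$ and $c\to0$ shows that the coefficients $1$ and $2$ of the first two terms in Theorem 2(b) cannot be lowered.

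### 3.3 Hermite polynomial kernels

Let $\mu=\mathcal N(0,\Sigma)$ and $k(x,y)=\mathrm{He}_\ell\big(\langle x,y\rangle/\sqrt{\operatorname{tr}\Sigma^2}\big)$, with $\ell\ge1$. Put
$$R=\frac{(\operatorname{tr}\Sigma^2)^2}{\operatorname{tr}\Sigma^4},\qquad\kappa=\frac{\|\Sigma\|}{\sqrt{\operatorname{tr}\Sigma^2}}\le R^{-1/4}.$$
Corollary 2 of [9] bounds $\mathbb E\|\Delta\|$ by $\sqrt n+nR^{-\ell/4}$ up to logarithms, and gives a lower bound for isotropic data and even $\ell\ge4$. The exact order is as follows.

**Corollary 3.** *For every $n\ge2$ and every nonzero covariance $\Sigma$,*
$$(\mathbb E\|\Delta\|^2)^{1/2}\asymp_\ell\sqrt n\,(1+\kappa^2\log n)^{\ell/2}+\begin{cases}nR^{-\ell/4},&\ell\text{ even},\\ n\kappa R^{-(\ell-1)/4},&\ell\text{ odd}.\end{cases}$$

*Proof.* Both $k$ and $g$ are Gaussian polynomials of degree at most $2\ell$, so Corollary 1 applies by hypercontractivity. Let $y=\Sigma^{1/2}x/\sqrt{\operatorname{tr}\Sigma^2}$. Its covariance $C$ satisfies $\operatorname{tr}C=1$, $\|C\|=\kappa^2$ and $|C|^2=1/R$. By [9, Lemma 5],
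$$g(x,x')=\sum_{0\le j\le\ell/2}c_j\,(|y|^2-1)^j(|y'|^2-1)^j\langle y,y'\rangle^{\ell-2j}, \tag{9}$$
with constants $c_j>0$ that depend only on $\ell$ and $j$.

**The diagonal of $G$.** By (9), $|y|^{2\ell}\lesssim_\ell g(x,x)\lesssim_\ell1+|y|^{2\ell}$. Gaussian concentration gives $\mathbb E\max_i|y_i|^{2\ell}\lesssim_\ell(1+\kappa^2\log n)^\ell$. The reverse inequality follows from $\mathbb E|y|^2=1$ and $|y|\ge|\langle e,y\rangle|$, where $e$ is a top unit eigenvector of $C$.

**The integral operator.** Let $a_p$ be the supremum of $\mathbb E\langle V,y^{\otimes p}\rangle^2$ over tensors $V$ with $|V|=1$. We claim that
$$a_p\asymp_pR^{-\lfloor p/2\rfloor}\kappa^{2(p\bmod2)}.$$
In Wick's formula, a pairing with $i$ pairs inside each copy of $V$ contributes at most $R^{-i}\kappa^{2(p-2i)}$. Since $\kappa^4\le1/R$, this proves the upper bound.

For the lower bound take $V=(C/|C|)^{\otimes\lfloor p/2\rfloor}$, tensored with $e$ if $p$ is odd, and apply Jensen's inequality with $\mathbb E\,y^\top Cy=|C|^2$. For odd $p$, first separate the two factors by Harris's inequality. This is allowed because $y^\top Cy$ and $\langle e,y\rangle^2$ are increasing in the squared eigencoordinates of $y$.

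The kernel of $T^2$ is $g$, and each summand of (9) is a positive semidefinite kernel. The operator of the $j$th summand has norm
$$c_j\sup_{|V|=1}\mathbb E\big[(|y|^2-1)^{2j}\langle V,y^{\otimes(\ell-2j)}\rangle^2\big]\lesssim_\ell R^{-j}a_{\ell-2j}\asymp_\ell a_\ell.$$
Here we used Cauchy–Schwarz, hypercontractivity and $\operatorname{Var}|y|^2=2/R$. For $j=0$ the norm equals $c_0a_\ell$. Hence $\|T\|^2\asymp_\ell a_\ell$. ∎

### 3.4 Positive matrix U-statistics

Our last application is a two-sided matrix analogue, in expectation, of the Kim–Vu principle [10] that a positive polynomial is controlled by its conditional expectations.

**Corollary 4.** *Let $U=\sum_{|S|\le m}H_S(x_S)$, where the $H_S$ are integrable positive semidefinite $N\times N$ matrices. For every integer $r\ge2m+\log N$,*
$$\mathbb E\|U\|\asymp_m\mathbb E\max_{|W|\le r}\big\|\mathbb E[U\mid x_W]\big\|.$$

*Proof.* Stack the matrices $H_S^{1/2}$ to form $F$, with row sets $S$ and empty column sets. Then $F^\top F=U$, and
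$$\widehat F_W^*\widehat F_W=\sum_S\sum_{A\subset S\cap W}\mathbb E[H_S\mid x_A].$$
In the semidefinite order, this is at least $\mathbb E[U\mid x_W]$. It is at most $2^m$ times the average of $\mathbb E[U\mid x_V]$ over all $V\subset W$. Now apply Theorem 1. ∎

## A Auxiliary lemmas

In this appendix, $M$ is an $m$-local operator.

**Lemma 1 (Deleting variables).** *If $R_1,\dots,R_s$ are pairwise disjoint, then*
$$\sum_{l=1}^s\big(\|M_W\|-\|M_{W\setminus R_l}\|\big)\le3m\|M_W\|.$$

*Proof.* Let $\lambda=\|M_W\|>0$, and take unit vectors with $M_Wv=\lambda u$ and $M_W^*u=\lambda v$. Let $u_l$ and $v_l$ be their restrictions to the rows and columns whose sets meet $R_l$. Then
$$\|M_{W\setminus R_l}\|\ge\langle u-u_l,M_W(v-v_l)\rangle\ge\lambda\big(1-|u_l|^2-|v_l|^2-|u_l||v_l|\big).$$
Each row or column set meets at most $m$ of the $R_l$. Hence $\sum_l|u_l|^2\le m$ and $\sum_l|v_l|^2\le m$, and the claim follows. ∎

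**Lemma 2 (Large sets).** *If $|W|>r\ge2m$, then $\|M_W\|\le(5m|W|/r)^m\|M_W\|_{(r)}$.*

*Proof.* Partition $W$ into $b\le5m|W|/r$ parts of size at most $\lfloor r/2m\rfloor$. Assign to each row and each column of $M_W$ an $m$-tuple of parts that covers its set. This divides $M_W$ into $b^m\times b^m$ blocks. Each block is a compression of some $M_V$ with $V\subset W$ and $|V|\le r$. The total norm is at most $b^m$ times the largest block norm. ∎

Given independent copies $x^1,\dots,x^L$, define $M^{[L]}$ as follows. Its rows are the pairs $(\alpha,\sigma)$ with $\sigma\in[L]^{I_\alpha}$, and its columns are the pairs $(\beta,\sigma')$ with $\sigma'\in[L]^{J_\beta}$. If $\sigma$ and $\sigma'$ agree on $I_\alpha\cap J_\beta$, the block is $M_{\alpha\beta}$ evaluated at the indicated copies. Otherwise it is zero. Rows and columns keep the sets $I_\alpha$ and $J_\beta$, which defines $M^{[L]}_W$ and $\|M^{[L]}\|_{(r)}$.

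**Lemma 3 (Independent copies).** *For every $r$, including $r=n$,*
$$\mathbb E\max_{\pi\in[L]^n}\|M(x^\pi)\|^2_{(r)}\le\mathbb E\|M^{[L]}\|_{(r)}^2\le(2L^2)^{2m}\,\mathbb E\|M\|_{(r)}^2.$$

*Proof.* The operator $M_W(x^\pi)$ is the compression of $M_W^{[L]}$ to the rows and columns whose labels agree with $\pi$. This gives the first inequality.

Pad these compressions with zeros and average over uniform $\pi$. The result is $M_W^{[L]}$ with each block multiplied by $L^{-|I_\alpha\cup J_\beta|}$. To undo this factor, write
$$L^{|I\cup J|}=\sum_{S\subset[n]}\Big(L^{|I|}(L^{-1}-1)^{|S|}\mathbf 1\{S\subset I\}\Big)\Big(L^{|J|}\mathbf 1\{S\subset J\}\Big)=:\langle p_I,q_J\rangle .$$
Here $|p_I|,|q_J|\le2^{m/2}L^m$. Multiplying blocks by $\langle p_I,q_J\rangle$ increases the norm by a factor of at most $\max|p_I|\max|q_J|$, as one sees by tensoring the components of the test vectors with $p_I$ and $q_J$. Hence
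$$\|M^{[L]}\|_{(r)}\le(2L^2)^m\,\mathbb E_\pi\|M(x^\pi)\|_{(r)}.$$
Each $x^\pi$ has the law of $x$, so Jensen's inequality finishes the proof. ∎

## B Proof of Proposition 1

Write $Z=\|F\|$, and let $v(x)$ be a measurable choice of top right singular unit vector of $F(x)$. Put $\delta=\varepsilon/(18m^2)$. Obtain $Y$ from $x$ by resampling each coordinate independently with probability $\delta$, and define
$$\rho(x)=\mathbb E[v(Y)v(Y)^\top\mid x],\qquad\chi=\rho^{1/2}.$$
Then $|\chi|^2=\operatorname{tr}\rho=1$.

### B.1 The test function nearly attains the norm

The pair $(x,Y)$ is exchangeable, so $\mathbb E|F\chi|^2=\mathbb E|F(Y)v(x)|^2=:\phi(\delta)$. Each product $F_{\alpha\beta}F_{\alpha\beta'}$ involves at most $3m$ coordinates. Therefore $\phi$ is a polynomial of degree at most $3m$ in the resampling probability. On $[0,1]$ it satisfies $0\le\phi\le\phi(0)=\mathbb EZ^2$.

Markov's polynomial inequality states that a polynomial of degree $D$ mapping $[0,1]$ into $[0,b]$ has derivative at most $D^2b$ in absolute value there. Hence
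$$\mathbb E|F\chi|^2\ge(1-9m^2\delta)\,\mathbb EZ^2=(1-\varepsilon/2)\,\mathbb EZ^2. \tag{10}$$

### B.2 Its total influence is logarithmic

Let $x^{j\to y}$ denote $x$ with its $j$th coordinate replaced by $y$. We show that, for every $x$,
$$\sum_j\int|\chi(x^{j\to y})-\chi(x)|^2\,d\mu_j(y)\le h:=\frac{\log N}{\delta}. \tag{11}$$

For positive semidefinite matrices of trace one, let $S(a\|b)=\operatorname{tr}a(\log a-\log b)$. This function is jointly convex [13]. It also satisfies
$$S(a\|b)\ge-2\log\operatorname{tr}(a^{1/2}b^{1/2})\ge|a^{1/2}-b^{1/2}|^2. \tag{12}$$
The first step is Jensen's inequality for the probability weights $a_i\langle e_i,e'_j\rangle^2$, where $(a_i,e_i)$ are the eigenpairs of $a$ and the $e'_j$ are the eigenvectors of $b$. The second step is $-\log t\ge1-t$.

Fix $x$, so that $Y_1,\dots,Y_n$ are independent. Let $\rho_j=\mathbb E[v(Y)v(Y)^\top\mid Y_1,\dots,Y_j]$. This is a martingale with $\rho_0=\rho(x)$, and $\rho_n$ has rank one. Telescoping gives
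$$\sum_j\mathbb E\,S(\rho_j\|\rho_{j-1})=-\operatorname{tr}\rho(x)\log\rho(x)\le\log N.$$

Let $\omega_j(y)=\mathbb E[v(Y^{j\to y})v(Y^{j\to y})^\top]$. Averaging over $Y_1,\dots,Y_{j-1}$ and using joint convexity,
$$\mathbb E\,S(\rho_j\|\rho_{j-1})\ge\mathbb E\,S(\omega_j(Y_j)\|\rho(x))\ge\delta\int S(\omega_j(y)\|\rho(x))\,d\mu_j(y).$$
Finally, $\rho(x^{j\to y})=(1-\delta)\omega_j(y)+\delta\int\omega_j\,d\mu_j$. By convexity, the last integral is at least $\int S(\rho(x^{j\to y})\|\rho(x))\,d\mu_j(y)$. Summing over $j$ and applying (12) proves (11).

### B.3 Applying the noise operator

Let $x^{(j)}$ be $x$ with its $j$th coordinate resampled, and put
$$\mathcal E(f)=\sum_j\mathbb E|D_jf|^2=\tfrac12\sum_j\mathbb E|f(x)-f(x^{(j)})|^2.$$
We have $Z(x^{(j)})\ge\|F_{[n]\setminus\{j\}}(x)\|$, so Lemma 1 gives $\sum_j(Z(x)-Z(x^{(j)}))_+\le3mZ(x)$. Each summand is at most $Z(x)$. By exchangeability,
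$$\mathcal E(Z)=\sum_j\mathbb E\big(Z(x)-Z(x^{(j)})\big)_+^2\le3m\,\mathbb EZ^2.$$

For any two points $x,x'$,
$$(Z\chi)(x)-(Z\chi)(x')=Z(x)\big(\chi(x)-\chi(x')\big)+\big(Z(x)-Z(x')\big)\chi(x'). \tag{13}$$
Taking $x'=x^{(j)}$ and using (11), we obtain $\mathcal E(Z\chi)\le(h+6m)\,\mathbb EZ^2$.

Now let $x'$ be obtained by resampling each coordinate with probability $1-e^{-\tau}$. The Hoeffding decomposition gives $\mathbb E|f(x)-f(x')|^2\le2\tau\mathcal E(f)$. By Jensen's inequality and (13),
$$\mathbb E|F(\chi-P_\tau\chi)|^2\le\mathbb E\big[Z(x)^2|\chi(x)-\chi(x')|^2\big]\le4\tau(h+9m)\,\mathbb EZ^2.$$
Since $h+9m\le18m^2\log(eN)/\varepsilon$, the right side is at most $\frac{\varepsilon^2}4\mathbb EZ^2$. Together with (10) and the triangle inequality, this proves the proposition. ∎

## C Proof of Proposition 2

Set $s=\lceil30m/\varepsilon\rceil$, $L=\lceil16s^3/\varepsilon\rceil$ and $\eta=4s^3/L\le\varepsilon/4$. Let $\Phi=\max_\sigma\|M(x^\sigma)\|_{(r)}$.

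Fix $t>0$ and put $q=\mathbb P(\Phi>t)$. Call a configuration $(W,x_W)$ *heavy* if $(1-3m/s)\|M_W\|_{(r)}>t$. We will show that
$$\nu:=\sum_W\mathbb E\big[w_W\mathbf 1\{(W,x_W)\text{ is heavy}\}\big]\le(1+\eta)q. \tag{14}$$
Integrating (14) against $2t\,dt$ proves the proposition, because $(1+\eta)(1-3m/s)^{-2}\le1+\varepsilon$. Since $\nu\le1$, we may assume $q<1$.

Let $f=\mathbf 1\{\Phi\le t\}/(1-q)$, a function of the $Ln$ independent variables $x_i^l$. It has mean $1$ and variance $q/(1-q)$. For $A\subset[n]$ and $\sigma\in[L]^A$, let $f_{A,\sigma}$ be its Hoeffding component on the variables $(x_i^{\sigma_i})_{i\in A}$. As $f$ is bounded, these components are defined everywhere by integration.

### C.1 A heavy configuration forces large components

Fix a heavy $(W,x_W)$ and $\sigma\in[L]^W$. For $A\subset W$ put $c_A=f_{A,\sigma|_A}(x_A)$, so that $c_\emptyset=1$. For $V\subset W$ put
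$$p(V)=\sum_{A\subset V}c_A=\mathbb E\big[f\mid x_i^{\sigma_i}=x_i\text{ for }i\in V\big].$$
Then $p(V)=0$ whenever $\|M_V\|_{(r)}>t$.

Let $R_1,\dots,R_s\subset W$ be pairwise disjoint. Apply Lemma 1 to a subset of $W$ that attains $\|M_W\|_{(r)}$. It shows that $\|M_{W\setminus R_l}\|_{(r)}>t$ for some $l$, and hence $\prod_lp(W\setminus R_l)=0$. Summing over all such tuples with suitable weights,
$$0=\sum_{R_1,\dots,R_s}(1-s)^{|W\setminus\bigcup_lR_l|}\prod_{l=1}^sp(W\setminus R_l)=\sum_{A_1,\dots,A_s\subset W}\ \prod_{l=1}^sc_{A_l}\prod_{i\in W}(1-d_i), \tag{15}$$
where $d_i=\#\{l:i\in A_l\}$. To check the second equality, fix the $A_l$. Each $i\in W$ either lies in no $R_l$, with weight $1-s$, or lies in one of the $s-d_i$ sets $R_l$ for which $i\notin A_l$, with weight $1$. These weights add up to $1-d_i$.

The term of (15) in which every $A_l$ is empty equals $1$. The absolute values of all the terms therefore sum to at least $2$.

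Let $\xi_i=(\zeta_i^2+\zeta_i'^2)/2-1$, where the $\zeta_i,\zeta_i'$ are independent standard Gaussians. Then $\xi_i+1$ is a standard exponential variable, so $\mathbb E\xi_i^d$ is the number of derangements of $d$ objects. In particular, $\mathbb E\xi_i^d\ge|1-d|$ for all $d\ge0$. Writing $\xi^A=\prod_{i\in A}\xi_i$, we get
$$2\le\mathbb E\Big(\sum_{A\subset W}|c_A|\xi^A\Big)^s.$$

The $\xi^A$ are orthonormal, and $\xi^A$ lies in the Wiener chaos of order $2|A|$. Nelson's inequality [16] states that $\|\sum_jX_j\|_{L^s}^2\le\sum_j(s-1)^j\|X_j\|_{L^2}^2$ when $X_j$ lies in the chaos of order $j$. Consequently
$$\sum_{\emptyset\ne A\subset W}s^{2|A|}c_A^2\ge2^{2/s}-1\ge\frac1s. \tag{16}$$

### C.2 Summing against the spread family

Averaging (16) over $\sigma\in[L]^W$ gives
$$\mathbf 1\{(W,x_W)\text{ is heavy}\}\le s\sum_{\emptyset\ne A\subset W}\Big(\frac{s^2}L\Big)^{|A|}\sum_{\sigma\in[L]^A}f_{A,\sigma}(x_A)^2.$$
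Multiply by $w_W$, take expectations and sum over $W$. The spread property and the orthogonality of Hoeffding components give
$$\nu\le s\sum_{A\ne\emptyset}\Big(\frac{4s^2}L\Big)^{|A|}\sum_{\sigma\in[L]^A}\mathbb Ef_{A,\sigma}^2\le\eta\operatorname{Var}f=\frac{\eta q}{1-q}.$$
If $q\le1/(1+\eta)$, the right side is at most $(1+\eta)q$. Otherwise $\nu\le1\le(1+\eta)q$. This proves (14). ∎
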